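# One Seed for Every Temperature: One-Pass Couplings, Square-Root Sensitivity, and Shared Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of a language model that share a seed, at temperatures $\varepsilon$ apart, typically separate within about $1/\varepsilon$ tokens under Gumbel-max or any other tokenwise sampler. A coupling tailored to the pair can keep them together for about $1/\varepsilon^2$ tokens. We construct an exact sampler that reaches the longer scale for all pairs at once, emits one token per forward pass, and never looks ahead. For every model, pair of temperatures and length, its outputs differ with probability at most $\delta(3+\ln(1/\delta))$, where $\delta$ is the minimum over all couplings of that pair (Theorem 4.1). It decodes a whole continuum of temperatures within an absolute constant of the least possible expected number of prefixes, and we determine that optimum exactly (Theorems 4.2 and 4.3). A Brownian version of the construction handles arbitrarily many parameters, including all weights of the output layer. Its disagreement probability over $t$ tokens is $O(\sqrt t\,\|\theta-\theta'\|_2)$, which is of optimal order and independent of the dimension (Theorem 5.1).

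## 1 Introduction

Exactness fixes the law of the text at each temperature, but leaves open how the texts at different temperatures are related. That relation determines how much of a draft survives, how much computation a parameter sweep can share, and how noisy a paired comparison is.

The analysis of draft–verify decoding in [1] considers two ways of relating the texts. Token-level maximal coupling, as in speculative decoding [2], loses an amount linear in the temperature gap $\varepsilon$ at each step, hence order $t\varepsilon$ over $t$ tokens. Longest-prefix coupling loses only the total-variation distance between the sequence laws, which is $O(\sqrt t\,\varepsilon)$. However, it is built for one known pair. An actual run knows only its own temperature and its seed, and must emit tokens as it goes. We show that the square-root law survives these restrictions.

**Contributions.** We prove three groups of results.

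1. *A one-pass coupling for any smooth one-parameter family.* Its sensitivity is the running maximum of the negative score, whereas tokenwise coupling pays for every increment of the score (Theorem 3.1).
2. *Instance-wise near-optimality for temperature.* The guarantees compete with all couplings, including those with full knowledge of the model. They need no assumption on the logits, the vocabulary size or the dependence on the past (Theorems 4.1–4.3).
3. *A dimension-free square-root law* for many parameters (Theorem 5.1).

**Notation.** The vocabulary is finite and $T$ is an arbitrary horizon. We write $y\preceq x$ if $y$ is a prefix of $x$, allowing $y=\emptyset$ and $y=x$. The children of $x$ are its one-token extensions, and $\sum_z$ runs over them. Also $u_\pm=\max(\pm u,0)$.

## 2 Preliminaries: seeded samplers and coupling bounds

Let $q_\theta(\cdot\mid x)$ be a family of next-token laws whose supports do not depend on $\theta$. We discard strings of probability zero and put
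$$f_x(\theta)=\prod_{k\le |x|}q_\theta(x_k\mid x_{1:k-1}),\qquad\text{so that}\qquad \sum_z f_z=f_x .$$
The sequence law is $Q_\theta$, with expectation $\mathbb E_\theta$. The family is *tilted* if
$$q_\theta(v\mid x)=w(x,v)\exp\big(\langle\theta,c(x,v)\rangle-A_x(\theta)\big),\tag{2.1}$$
where $A_x$ is the convex log-normalizer. The temperature scaling $q_\tau\propto q^\tau$ of [1] is tilted, with $c=\ln q$. So are guidance scales, additive penalties, logit biases and the weights of a linear output layer.

A *forward pass* at $x$ reveals the function $\theta\mapsto q_\theta(\cdot\mid x)$. In the examples above, one ordinary decoding step supplies this information. We count forward passes and treat other computation as free.

A *seeded sampler* maps $\theta$ and a random seed to a text $X^\theta$. The law of the seed depends on neither $\theta$ nor the model. The sampler is:

- *exact* if $X^\theta\sim Q_\theta$ for every $\theta$;
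- *one-pass* if $X^\theta_t$ is a function of $\theta$, the seed, and the forward passes at the prefixes of $X^\theta_{1:t-1}$;
- *tokenwise* if $X^\theta_t=F_t(\theta,X^\theta_{1:t-1},\omega_t)$ for independent parts $\omega_t$ of the seed.

Gumbel-max and inverse-CDF sampling are tokenwise.

Let $\delta_t(\theta,\theta')$ be the TV distance between the length-$t$ marginals of $Q_\theta$ and $Q_{\theta'}$. For a scalar parameter $\tau\in[a,b]$, let $N_t$ be the number of distinct strings $X^\tau_{1:t}$. Every coupling of the laws satisfies
$$\mathbb P\{X^\theta_{1:t}\ne X^{\theta'}_{1:t}\}\ge\delta_t(\theta,\theta'),\qquad \mathbb E N_t\ge S_t:=\sum_{|x|=t}\max_{[a,b]}f_x .\tag{2.2}$$
The second bound holds because $x$ appears with probability at least $f_x(\tau)$ for each $\tau$. The quantity $S_t$ is the Shtarkov sum of universal coding [14].

## 3 The sweep sampler and its sensitivity

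### 3.1 Construction

Suppose that each $q_\tau(v\mid x)$ is continuously differentiable on $[a,b]$. Define the following functions of $\tau$:
$$M_x=\frac{f_x'}{f_x},\qquad \lambda_x=\max_{y\preceq x}(-M_y),\qquad e_x=\lambda_xf_x+f_x' .$$
Both $\lambda_x$ and $e_x$ are nonnegative, and both vanish for $x=\emptyset$. For a child $z$ of $x$, put
$$r_z=\lambda_z-\lambda_x\ge0,\qquad \pi_z=\frac{e_z}{\sum_{z'}e_{z'}},$$
with $\pi_z=f_z/f_x$ if the denominator is zero. Since $\sum_ze_z=e_x+\sum_zr_zf_z$, in all cases
$$e_z=\pi_z\Big(e_x+\sum_{z'}r_{z'}f_{z'}\Big).\tag{3.1}$$

An *anchor* is a location equipped with independent uniform marks $u_1,u_2,\dots$. The seed consists of one anchor at $a$ and independent unit-rate Poisson processes $\Pi_1,\Pi_2,\dots$ on $(a,b]\times(0,\infty)$. Each Poisson point $(s,h)$ is an anchor at $s$ with its own marks.

The *sweep sampler* at temperature $\tau$ keeps a prefix $x$ and a current anchor, located at $\sigma$. Initially $x=\emptyset$ and $\sigma=a$. It produces token $t$ as follows.

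1. **Draft.** Using mark $u_t$ of the current anchor, draw a child $z$ of $x$. Use the law $q_a(\cdot\mid x)$ if $\sigma=a$, and $\pi(\sigma)$ otherwise.
2. **Verify.** Find the leftmost point $(s,h)\in\Pi_t$ with $\sigma<s\le\tau$ and $h<r_z(s)$. If there is one, make it the current anchor and return to step 1.
3. **Emit.** Otherwise set $x\leftarrow z$, and keep the current anchor for the next token.

The rates are bounded, so the loop terminates almost surely. Every quantity used is determined by the forward passes along $x$. Thus the sampler is one-pass.

### 3.2 Exactness and the square-root law

Write $M_t$ and $\lambda_t$ for $M_x$ and $\lambda_x$ at $x=X_{1:t}$. Under $Q_s$, the score $M_t(s)$ is a martingale starting at zero. Let $I_t(s)=\mathbb E_sM_t(s)^2$ be the Fisher information.

**Theorem 3.1 (One-pass square-root law).** *The sweep sampler is exact. For $\tau<\tau'$ and every $t$,*
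$$\mathbb P\{X^\tau_{1:t}\ne X^{\tau'}_{1:t}\}\le\mathbb E_\tau\Big[1-\exp\Big(-\int_\tau^{\tau'}\lambda_t(s)\,ds\Big)\Big].\tag{3.2}$$
*The expected number of changes of $s\mapsto X^s_{1:t}$ on $(\tau,\tau']$ is at most*
$$\int_\tau^{\tau'}\mathbb E_s\lambda_t(s)\,ds\ \le\ \int_\tau^{\tau'}\sqrt{I_t(s)}\,ds.\tag{3.3}$$

*Proof.* **Step 1 (A Markov process in the temperature).** Use the seed to build a process $Y^s$, $a\le s\le b$, of length-$T$ strings. Draw $Y^a\sim Q_a$ with the marks of the initial anchor. As $s$ increases, a point $(s,h)\in\Pi_k$ *fires* if $h<r_z(s)$, where $z$ is the current length-$k$ prefix. We then keep the first $k-1$ tokens and redraw the rest successively from $\pi(s)$, using that point's marks. This is a Markov jump process with bounded rates.

We claim that $Y^\tau_{1:t}=X^\tau_{1:t}$, and that the sampler's anchor after token $t$ is the last firing of $\Pi_1,\dots,\Pi_t$ in $(a,\tau]$, or the initial anchor if there is none. Suppose this holds for $t-1$, with the anchor at $\sigma$. The first $t-1$ tokens of $Y^s$ are constant on $[\sigma,\tau]$. Token $t$ is drawn at $\sigma$ and is afterwards redrawn only at firings of $\Pi_t$. These are exactly the sampler's steps, so the claim follows by induction.

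**Step 2 (Forward equation).** Evaluate the forward equation of $Y$ at the law $Q_s$. Say that a redraw *passes through* $z$ if it starts at a position $k\le|z|$ and produces the prefix $z$. Let $J_z$ be the rate of such redraws. Then $J_\emptyset=0$ and
$$J_z=\pi_z\Big(J_x+\sum_{z'}r_{z'}f_{z'}\Big).$$
By (3.1), $J_z=e_z$ for every $z$. The total firing rate at a full string $y$ is $\sum_kr_{y_{1:k}}=\lambda_y$. The net flow into $y$ is therefore $e_y-\lambda_yf_y=f_y'$.

Thus $Q_s$ solves the forward equation. This is a finite linear system with bounded measurable coefficients, so its solution is unique and $Y^s\sim Q_s$.

**Step 3 (Sensitivity).** While $Y^s_{1:t}=x$, firings at positions $k\le t$ occur at total rate $\lambda_x(s)$. This proves (3.2) and the first bound in (3.3).

For the second, let $\eta_k=M_k-M_{k-1}$ and $D_k=\lambda_k+M_k$. Then $D_0=0$ and $D_k=(D_{k-1}+\eta_k)_+$, so $\mathbb E_sD_t^2\le\sum_k\mathbb E_s\eta_k^2=I_t$. Hence $\mathbb E_s\lambda_t=\mathbb E_sD_t\le\sqrt{I_t}$, which is the inequality of Dubins and Schwarz [18]. ∎

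The quantity $D_k$ acts as a credit. A token with score increment $\eta$ is rejected at rate $(D+\eta)_-$, whereas token-level maximal coupling rejects it at rate $\eta_-$. Earlier positive increments thus pay for later negative ones.

This does not contradict the token-level optimality theorem of [1]. The next token has law $q_\tau$ given the run's own text, but not given its anchor or the texts of other runs.

**Corollary 3.2 (Temperature).** *For $q_\tau\propto q^\tau$ on a vocabulary of size $m$, with $a>0$,*
$$\mathbb P\{X^\tau_{1:t}\ne X^{\tau'}_{1:t}\}\le(2+\ln m)\sqrt t\,|\ln(\tau'/\tau)|,\qquad \mathbb EN_t\le1+(2+\ln m)\sqrt t\,\ln(b/a).$$

*Proof.* For $V\sim q_s(\cdot\mid x)$, the surprisal $-\ln q_s(V\mid x)$ exceeds $u$ with probability at most $\min(1,me^{-u})$. Its second moment is therefore at most $\ln^2m+2\ln m+2$. Up to sign, the score increment is the centered surprisal divided by $s$. Thus $I_t(s)\le t(2+\ln m)^2/s^2$, and (3.3) applies. ∎

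## 4 Temperature families: pairwise agreement and the size of the shared tree

Throughout this section the family is tilted with a scalar parameter. The functions $w$ and $c$ in (2.1) are arbitrary.

### 4.1 Near-maximal agreement for all pairs and lengths

**Theorem 4.1 (Simultaneous longest-prefix agreement).** *For all $\tau,\tau'\in[a,b]$ and all $t$, with $\delta=\delta_t(\tau,\tau')$, the sweep sampler satisfies*
$$\mathbb P\{X^\tau_{1:t}\ne X^{\tau'}_{1:t}\}\le\delta\Big(3+\ln\frac1\delta\Big).$$
*The right side is zero when $\delta=0$.*

*Proof.* Let $\tau<\tau'$, with midpoint $\mu$, and fix $x$ of length $t$. Put
$$L_j=\frac{f_{x_{1:j}}(\tau')}{f_{x_{1:j}}(\tau)},\qquad \underline L=\min_{0\le j\le t}L_j .$$

**Step 1 (A pathwise bound).** Let $\beta_k$ be $A_{x_{1:k-1}}$ minus its chord over $[\tau,\tau']$. It is convex and vanishes at both endpoints, so
$$\int_\tau^{\tau'}(\beta_k')_+=\max_{[\tau,\tau']}|\beta_k|\le2|\beta_k(\mu)|.$$
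The function $-\ln f_{x_{1:j}}-\sum_{k\le j}\beta_k$ is affine. Consequently
$$-M_{x_{1:j}}(s)=\frac{-\ln L_j}{\tau'-\tau}+\sum_{k\le j}\beta_k'(s).$$
Taking the maximum over $j$ and integrating gives
$$\int_\tau^{\tau'}\lambda_x\le-\ln\underline L+2B,\qquad B:=\sum_{k\le t}|\beta_k(\mu)|=\ln\frac{f_x(\mu)}{\sqrt{f_x(\tau)f_x(\tau')}}.$$
By (3.2), the disagreement probability is at most
$$\mathbb E_\tau[1-\underline Le^{-2B}]\le\mathbb E_\tau[1-\underline L]+2\,\mathbb E_\tau[\underline LB].$$

**Step 2 (The two expectations).** Since $\underline L\le\min(1,L_t)\le\sqrt{L_t}$ and $0\le B\le e^B-1$,
$$\mathbb E_\tau[\underline LB]\le\sum_{|x|=t}\Big(f_x(\mu)-\sqrt{f_x(\tau)f_x(\tau')}\Big)\le1-\sum_{|x|=t}\min\{f_x(\tau),f_x(\tau')\}=\delta.$$
For $0<u<1$, let $E_u=\{\underline L\le1-u\}$. Splitting according to the first $j$ with $L_j\le1-u$ shows that $Q_{\tau'}(E_u)\le(1-u)Q_\tau(E_u)$. Hence $uQ_\tau(E_u)\le\delta$, and
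$$\mathbb E_\tau[1-\underline L]\le\int_0^1\min(1,\delta/u)\,du=\delta+\delta\ln(1/\delta).\qquad∎$$

Theorem 4.1 controls the distribution of the first disagreement at every length. For example, whenever some coupling of the pair agrees with probability 95%, the sweep sampler agrees with probability at least 70%. Neither run knows the other's temperature.

### 4.2 Decoding all temperatures within a constant of the optimum

**Theorem 4.2 (Instance-optimal sharing).** *For every $t$, the sweep sampler satisfies $\mathbb EN_t\le1+46\,S_t$.*

*Proof.* By (3.3), it suffices to show that $\int_a^b\mathbb E_s\lambda_t\,ds\le46S_t$. Fix $s$ in Steps 1–3 and omit it from the notation.

**Step 1 (From the maximum to the square function).** Let $R_k=(\sum_{j\le k}\eta_j^2)^{1/2}$. Set $\alpha_1=0$, and let $\alpha_{k+1}$ be the projection of $\alpha_k+\eta_k/R_k$ onto $[0,1]$, with $0/0=0$. For $u\in[0,1]$,
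$$(u-\alpha_k)\eta_k\le\frac{R_k}2\big[(u-\alpha_k)^2-(u-\alpha_{k+1})^2\big]+\frac{\eta_k^2}{2R_k}.$$
Sum this with $u=0$ up to a time at which $M$ is smallest on $\{0,\dots,t\}$, and with $u=1$ afterwards. On each of the two ranges, summation by parts bounds the bracketed contribution by $R_t/2$. Also $\eta_k^2/(2R_k)\le R_k-R_{k-1}$. Therefore
$$D_t-\sum_k\alpha_k\eta_k\le2R_t.$$
The $\alpha_k$ are predictable, so $\mathbb E\lambda_t=\mathbb ED_t\le2\,\mathbb ER_t$.

**Step 2 (Decoupling).** At each step draw a second token $\tilde X_k\sim q_s(\cdot\mid X_{1:k-1})$, conditionally independently of $X_k$ and without affecting the text. Define $\tilde\eta_k$ and $\tilde R_k$ from these tokens, and put $K_k=R_k^2+\tilde R_k^2$. By concavity,
$$\sqrt{K_k}-\sqrt{K_{k-1}}\le\Big(\sqrt{K_{k-1}+\eta_k^2}-\sqrt{K_{k-1}}\Big)+\Big(\sqrt{K_{k-1}+\tilde\eta_k^2}-\sqrt{K_{k-1}}\Big).$$
The two terms have the same expectation. The second is at most $\tilde R_k-\tilde R_{k-1}$, again by concavity. Summing gives $\mathbb ER_t\le2\,\mathbb E\tilde R_t$.

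**Step 3 (Back to a sum).** Condition on $X_{1:t}=x$. The $\tilde\eta_k$ are now independent and centered. Their sum differs by a constant from $C(\tilde X)$, where
$$C(v)=\sum_{k\le t}\big[c(x_{1:k-1},v_k)-c(x_{1:k-1},x_k)\big].$$
Let $\tilde\eta_k'$ be independent copies. We apply Jensen's inequality and then Khintchine's inequality, $\|y\|_2\le\sqrt2\,\mathbb E|\sum_k\pm y_k|$ for independent fair signs [15]. Conditionally on $x$, they give
$$\mathbb E\tilde R_t\le\mathbb E\|\tilde\eta-\tilde\eta'\|_2\le\sqrt2\,\mathbb E\Big|\sum_k(\tilde\eta_k-\tilde\eta_k')\Big|\le2\sqrt2\,\mathbb E|C(\tilde X)|.$$
Combining the three steps,
$$\mathbb E_s\lambda_t\le8\sqrt2\sum_{|x|=t}f_x(s)\,\mathbb E_s\big[|C(\tilde X)|\bigm|x\big].\tag{4.1}$$

**Step 4 (Integrating over the temperature).** For fixed $x$, expand the reciprocal likelihood:
$$Z(s):=\frac1{f_x(s)}=\sum_{v_{1:t}}e^{sC(v)}\prod_{k\le t}\frac{w(x_{1:k-1},v_k)}{w(x_{1:k-1},x_k)}.$$
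The term indexed by $v$, divided by $Z(s)$, is the conditional probability that $\tilde X=v$. Split $Z=Z_1+Z_2$ according to whether $C(v)\ge0$ or $C(v)<0$. Then $Z_1$ is nondecreasing, $Z_2$ is nonincreasing, and the summand in (4.1) equals $(|Z_1'|+|Z_2'|)/Z^2$.

Let $\zeta=\min_{[a,b]}Z$. Since $Z\ge\max(Z_i,\zeta)$ and $Z_i$ is monotone,
$$\int_a^b\frac{|Z_i'|}{Z^2}\,ds\le\int_0^\infty\frac{du}{\max(u,\zeta)^2}=\frac2\zeta=2\max_{[a,b]}f_x.$$
The integral of (4.1) is thus at most $32\sqrt2\,S_t\le46S_t$. ∎

Some structure is necessary for such a bound. The uniform laws on all half-size subsets of $m$ tokens have Shtarkov sum 2, yet every coupling of them produces more than $m/2$ distinct tokens.

### 4.3 The exact optimum and the tokenwise barrier

**Theorem 4.3 (Exact optimum).** *There is a coupling of $(Q_\tau)_{\tau\in[a,b]}$ in which every string $x$ of length at most $T$ appears as a prefix with probability exactly $\max_{[a,b]}f_x$. Hence the minimum of $\mathbb EN_t$ is $S_t$, and one coupling attains it for all $t\le T$.*

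*Proof.* Let $\phi_x^\pm=(f_x')_\pm$. Since $f_x'=\sum_zf_z'$,
$$\gamma_x:=\sum_z\phi_z^--\phi_x^-=\sum_z\phi_z^+-\phi_x^+\ge0.$$
Start a jump process from $Q_a$, and let it leave a full string $y$ at rate $\phi_y^-/f_y$. To choose the destination, climb the proper prefixes of $y$ from longest to shortest, stopping at $x$ with probability $\gamma_x/\sum_z\phi_z^-$. Then descend to length $T$, choosing each child $z$ with probability proportional to $\phi_z^+$. No zero denominator is encountered. The climb stops at the root at the latest, because $\phi_\emptyset^-=0$.

Under $Q_s$, induction from the leaves shows that the upward flow out of $x$ is $\phi_x^-$ and that the flow stopping at $x$ is $\gamma_x$. Induction from the root then shows that the downward flow into $x$ is $\phi_x^+$. The net flow into $y$ is $f_y'$, so the process has law $Q_s$ at every $s$.

The probability of ever having prefix $x$ is at most $f_x(a)+\int_a^b\phi_x^+$. This equals $\max_{[a,b]}f_x$, since $f_x$ is log-concave. The reverse inequality holds for every coupling. ∎

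This coupling reads the end of a text to decide whether to change its beginning, so it is not one-pass. Theorem 4.2 says that such lookahead can save at most a constant factor.

**Proposition 4.4 (Separation).** *Suppose that $q_\tau(\cdot\mid x)=q_\tau$ does not depend on $x$, and that $c$ is nonconstant on its support. As $t\to\infty$,*
$$S_t\sim\sqrt{t/2\pi}\int_a^b\sqrt{I_1(s)}\,ds,$$
*and the sweep sampler has $\mathbb EN_t\le(2+o(1))S_t$. In contrast, there is $\gamma_0>0$ such that every exact tokenwise sampler has*
$$\mathbb P\{X^\tau_{1:t}=X^{\tau'}_{1:t}\}\le e^{-\gamma_0t|\tau-\tau'|},\qquad\mathbb EN_t=\Omega(t).$$

*Proof.* The preceding proof gives $S_t=1+\int_a^b\mathbb E_s(M_t)_+\,ds$. The score is now a centered random walk, so $\mathbb E_s(M_t)_\pm\sim\sqrt{tI_1/2\pi}$. Kac's formula [19] states that $\mathbb E_s\lambda_t=\sum_{k\le t}\mathbb E_s(M_k)_-/k$, which is asymptotically twice as large. Both integrands are at most $\sqrt{tI_1}$, so dominated convergence proves the first two claims.

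The mean of $c$ under $q_s$ has derivative $I_1(s)$, which is bounded away from zero. Hence $\mathrm{TV}(q_\tau,q_{\tau'})\ge\gamma_0|\tau-\tau'|$ for some $\gamma_0>0$. Given the joint past, a tokenwise sampler couples $q_\tau$ with $q_{\tau'}$. Iterating proves the agreement bound.

Finally, take $t$ equally spaced temperatures in $[a,b]$. Let $U$ count the ordered pairs of them, including identical pairs, whose prefixes agree. A geometric sum gives $\mathbb EU=O(t)$. By Cauchy–Schwarz, $N_t\ge t^2/U$, and Jensen's inequality completes the proof. ∎

## 5 Many parameters: a dimension-free law

Sweeping uses the order of the real line. In $\mathbb R^d$ we instead let the parameter approach $\theta$ along a reversed Brownian path, and couple these paths so that they differ only near their ends.

**Theorem 5.1 (Dimension-free square-root law).** *Let $q_\theta(v\mid x)$ be twice continuously differentiable in $\theta\in\mathbb R^d$. Suppose that, for some $G>0$ and all $\theta$ and $x$, with $V\sim q_\theta(\cdot\mid x)$,*
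$$\mathbb E\|\nabla_\theta\ln q_\theta(V\mid x)\|_2^2\le G^2,\qquad\mathbb E\big(\Delta_\theta\ln q_\theta(V\mid x)\big)_+\le G^2.$$
*Given $G$, there is an exact one-pass seeded sampler such that, for all $\theta,\theta'$ and $t$,*
$$\mathbb P\{X^\theta_{1:t}\ne X^{\theta'}_{1:t}\}\le104\,G\sqrt t\,\|\theta-\theta'\|_2.$$
*The hypotheses hold for every tilted family with $\|c(x,v)\|_2\le G$. Within that class, the bound is optimal up to the numerical constant, even among couplings of a single pair.*

*Proof.* **Step 1 (Correlated Gaussians).** We use standard correlated sampling [9]. Take a unit-rate Poisson process of triples (location, height, arrival time) in $\mathbb R^d\times(0,\infty)^2$. For a density $p$, let $Y_p$ be the location of the earliest point under the graph of $p$. Then $Y_p\sim p$.

For another density $p'$, we have $Y_{p'}=Y_p$ unless that point lies above the graph of $p'$, or an earlier point lies under $p'$ but above $p$. The latter region has volume $\mathrm{TV}(p,p')$. Hence
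$$\mathbb P\{Y_{p'}\ne Y_p\mid Y_p\}\le\big(1-p'(Y_p)/p(Y_p)\big)_++\mathrm{TV}(p,p').$$
For Gaussians with equal covariance and standardized mean distance $\rho$, this is at most $\rho|g|+\rho^2/2+\rho/2$, where $g$ is standard normal. Treating $\rho\le1$ and $\rho>1$ separately gives
$$\big\|\mathbb P\{Y_{p'}\ne Y_p\mid Y_p\}\big\|_{L^4}\le3\rho.\tag{5.1}$$

**Step 2 (Shared Brownian paths).** For each $k\in\mathbb Z$, use an independent Poisson process to draw $Y_k^\theta\sim\mathcal N(2^{k-1}\theta,2^{k-1}I)$ in this way. Make $Y_k^\theta$ the increment of a path $W^\theta$ on $[2^{k-1},2^k]$. Interpolate with independent Brownian bridges shared by all $\theta$, and set $W^\theta_0=0$. Then $W^\theta$ is Brownian motion with drift $\theta$. By time inversion,
$$\xi^\theta_s=sW^\theta_{1/s},\qquad\xi^\theta_0=\theta,$$
is standard Brownian motion started at $\theta$. If $Y_j^\theta=Y_j^{\theta'}$ for all $j<k$, then $\xi^\theta_s=\xi^{\theta'}_s$ for all $s\ge2^{1-k}$.

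**Step 3 (The sampler).** Put $\kappa=G^2/2$ and redefine
$$\lambda_x=\max\Big\{\kappa,\ \max_{y\preceq x}\frac{\Delta f_y}{2f_y}\Big\},\qquad e_x=\lambda_xf_x-\tfrac12\Delta f_x\ge0.$$
Define $r$ and $\pi$ as before. Identity (3.1) still holds, and now $e_\emptyset=\kappa$. Run the algorithm of Section 3.1 with three changes:

- The processes $\Pi_t$ live on $(0,\infty)^2$, and the initial anchor is at an independent exponential time $\sigma_0$ of rate $\kappa$.
- The anchor moves down towards zero. Verification takes the qualifying point with the largest $s<\sigma$.
- At location $s$, the functions $r$ and $\pi$ are evaluated at $\xi^\theta_s$. Every anchor, including the initial one, draws from $\pi$.

This sampler is one-pass. As in Theorem 3.1, conditionally on $\xi=\xi^\theta$ its output is the final state of a jump process run from $s=\sigma_0$ down to $s=0$. The rates are bounded on that interval, so there are finitely many firings. Let $\sigma_t$ be the anchor's location after token $t$.

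We have $\Delta f/f=\|\nabla\ln f\|_2^2+\Delta\ln f$. Doob's $L^2$ inequality and the hypotheses give, at every parameter value and for $t\ge1$,
$$\sum_{|x|=t}e_x=\sum_{|x|=t}\lambda_xf_x\le\kappa+2tG^2+\tfrac12tG^2\le3tG^2=:\Lambda.\tag{5.2}$$

**Step 4 (Exactness).** Let $\mathcal F_s$ be generated by $\xi$ on $[0,s]$. By Itô's formula,
$$f_x(\xi_u)e^{-\int_s^u\lambda_x(\xi)}+\int_s^ue_x(\xi_v)e^{-\int_s^v\lambda_x(\xi)}\,dv,\qquad u\ge s,$$
is a nonnegative local martingale, hence a supermartingale. Therefore
$$\mathbb E\Big[\int_s^\infty e_x(\xi_u)e^{-\int_s^u\lambda_x(\xi)}\,du\Bigm|\mathcal F_s\Big]\le f_x(\xi_s).\tag{5.3}$$

Conditionally on the whole path $\xi$, let $J_x^n(s)$ be the intensity of draws through $x$ at time $s$, counting the initial draw and the first $n$ firings. Let $H_x^n(s)$ be the probability that, on reaching time $s$, the process has started, has prefix $x$, and has fired at most $n$ times. With $H^{-1}=0$,
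$$J_\emptyset^n(s)=\kappa e^{-\kappa s},\qquad J_z^n(s)=\pi_z(\xi_s)\Big(J_x^n(s)+\sum_{z'}r_{z'}(\xi_s)H_{z'}^{n-1}(s)\Big).$$
Firings at positions up to $|x|$ have total rate $\lambda_x-\kappa$. Decomposing by the most recent draw through $x$ gives
$$H_x^n(s)\le\int_s^\infty J_x^n(u)\,e^{-\int_s^u(\lambda_x(\xi)-\kappa)}\,du.$$
We claim that
$$\mathbb E[J_x^n(s)\mid\mathcal F_s]\le e^{-\kappa s}e_x(\xi_s),\qquad\mathbb E[H_x^n(s)\mid\mathcal F_s]\le e^{-\kappa s}f_x(\xi_s).\tag{5.4}$$
The bound for $H^{n-1}$ implies the bound for $J^n$, by (3.1) and induction on $|x|$. The bound for $J^n$ implies the bound for $H^n$, by conditioning on $\mathcal F_u$ inside the integral and applying (5.3). This proves (5.4) for all $n$.

Let $n\to\infty$ and $s=0$. The output has prefix $x$ with probability at most $f_x(\theta)$. Both sides sum to one over strings of a given length, so equality holds and the sampler is exact. The first bound in (5.4), together with (5.2), also gives
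$$\mathbb P\{\sigma_t\le s\}\le\int_0^s\mathbb E\sum_{|x|=t}e_x(\xi_u)\,du\le\Lambda s.\tag{5.5}$$

**Step 5 (Disagreement).** Let $\varepsilon=\|\theta-\theta'\|_2>0$ and $F_k=\{Y_k^\theta\ne Y_k^{\theta'}\}$. By (5.1), $\sum_{k\le0}\mathbb P(F_k)<\infty$. The two paths have different drifts, so almost surely there is a least $k$ for which $F_k$ occurs.

The two jump processes coincide down to time $2^{1-k}$. If their final length-$t$ prefixes differ, one of the runs must have $\sigma_t\le2^{1-k}$. The run at $\theta$ depends on the Poisson process of block $k$ only through $Y_k^\theta$. Hölder's inequality, (5.1) and (5.5) therefore give
$$\mathbb P\big(F_k\cap\{\sigma_t^\theta\le2^{1-k}\}\big)\le3\varepsilon\,2^{(k-1)/2}\min(1,\Lambda2^{1-k})^{3/4}.$$
The same holds for $\theta'$. Summing the geometric series on either side of $2^{k-1}=\Lambda$ bounds the disagreement probability by
$$6\varepsilon\sqrt\Lambda\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\le60\,\varepsilon\sqrt\Lambda\le104\,G\sqrt t\,\varepsilon.$$

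**Step 6 (Tilted families).** In (2.1), $\nabla\ln q=c-\mathbb Ec$ and $\Delta\ln q=-\operatorname{tr}\operatorname{Cov}(c)\le0$, so the hypotheses hold. For optimality, take independent binary tokens with $w=1$ and $c=\pm G\mathbf u$, where $\mathbf u$ is a unit vector. As $\varepsilon\downarrow0$, Khintchine's inequality gives
$$\frac{\delta_t(0,\varepsilon\mathbf u)}{\varepsilon}\to\frac G2\,\mathbb E\Big|\sum_{k\le t}\pm1\Big|\ge G\sqrt{t/8}.\qquad∎$$

For a linear output layer, Theorem 5.1 applies with the Frobenius norm on the weight matrix and with $G$ a bound on the norm of the final hidden state. For logit biases, $G=1$ regardless of the vocabulary size.

The theorem limits forward passes only: we do not claim that Step 1 runs in time polynomial in $d$. Performing it coordinate by coordinate needs only one-dimensional couplings, and the same proof then gives the bound with $\|\theta-\theta'\|_1$.

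## 6 Applications and design guidelines

- **Decode a temperature range as one tree.** The sweep sampler needs $\sum_{t<T}N_t$ forward passes, in $T$ batches. In expectation this is within a factor 47 of any exact method that evaluates the proper prefixes of its outputs. In Proposition 4.4 the cost is $\Theta(T^{3/2})$, against $\Omega(T^2)$ for every tokenwise sampler.
- **Use the sweep seed for paired comparisons.** For a text score $F\in[0,1]$, the difference $F(X^\tau)-F(X^{\tau'})$ is unbiased for the difference of means. Its variance is at most $\int_\tau^{\tau'}\sqrt{I_T}$.
- **Budget changes by accumulated Fisher information.** With this sampler, per-token variances add under a square root. Summing per-token TV distances, as in [1], can overstate the cost by a factor of order $\sqrt T$.

These are mathematical guarantees. We have not measured the arithmetic or memory overhead of an implementation.

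## 7 Related Work

**Draft–verify decoding.** The question comes from combining the temperature and longest-prefix themes of [1]. The clipped likelihood-ratio recursion of block verification [3] is the finite-step ancestor of our credit $D$. Theorem 4.3 applies the idea of its greedy variant infinitesimally. Block verification and its multi-path extensions [22] serve one target and inspect later tokens before accepting earlier ones.

**Shared seeds.** Correlated sampling gives near-maximal agreement for a single draw; see [9] and its references. It is applied token by token in drafter-invariant decoding [6], counterfactual generation [7] and parallel sampling [8], so Proposition 4.4 applies to those couplings. Applying it to whole blocks avoids that barrier, but requires evaluating continuations before emitting a token.

**Agreement and grand couplings.** For two processes, the first bound in (2.2) is attained at all lengths [4, 5]. For a continuum of laws, the closest precedents are Wilson's multishift coupler [11] and Li and Anantharam's near-maximal grand coupling of Brownian motions [10]. Both use explicitly known laws. Makur and Singh [12] attain the second bound in (2.2) for a single draw under an overlap condition, and [13] develops multi-marginal couplings for Metropolis–Hastings. Here the law is an arbitrary autoregressive model, revealed only along the sampler's own output.

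**Proof techniques.** Step 1 of Theorem 4.2 is a one-sided Davis inequality, proved by the regret method of [17]. Step 2 is a standard decoupling argument [16]. Theorem 5.1 borrows its reversed time direction from coupling from the past [20]. Time inversion between early and late agreement of Brownian paths appears in [21].

## 8 Conclusion

The linear accumulation of temperature sensitivity comes from tokenwise sampling. Neither exactness nor streaming forces it. One seed can give near-maximal agreement for every pair of temperatures and a prefix tree within a constant of the smallest possible, and the square-root law extends to any number of parameters. We leave open whether the logarithm in Theorem 4.1 is necessary for one-pass samplers.
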